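# Tight Limits on Target-Oblivious Selective Circuits for Variational Inference in Weak Sparse Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective sum-product networks (SPNs) allow the evidence lower bound (ELBO) of an Ising model to be computed exactly. Shih and Ermon make this approach scale by fixing the architecture before seeing the target. We determine how much such an architecture can gain over mean-field.

Take any zero-field Ising model with bounded degree and sufficiently weak couplings, and relabel its $n$ variables and their signs at random. We prove that every fixed architecture of size $m$ that is selective for all weights gains $O(\log m\log\log m)$ nats in expectation, even with optimal weights. When linearly many couplings are bounded away from zero, a construction based on coded caching attains this bound for $n^{1+\varepsilon}\le m\le\exp(n^{1-\varepsilon})$. On the same models, a linear-size circuit adapted to the target gains $\Omega(n)$.

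With arbitrary bounded couplings, or without selectivity, the gain is $O(\sqrt{n\log m})$. Either relaxation allows a gain of $\Omega(\sqrt n)$ at quadratic size when the graph is a perfect matching.

## 1 Introduction

Variational inference bounds a log partition function by optimizing over a tractable family of distributions. Probabilistic circuits supply large families of this kind. Shih and Ermon [1] showed that selective-SPNs give exact ELBO gradients for polynomial log-densities, and proposed an architecture of size $O(kn)$ for any budget $k$.

A distinguishing feature of their method is that the architecture ignores the target. Earlier work searched for a circuit structure suited to each model [2]. Shih and Ermon build the structure from $n$ and $k$ alone and train only the weights. We call such an architecture *target-oblivious*, and ask how much better the best one could be.

To exclude hints carried by the numbering of the variables, we present the target under a random relabeling. This changes nothing for a method that inspects the graph. It also leaves the weights free to depend on the entire relabeled model. Since there can be polynomially many weights, one might hope that training recovers a good part of what structure learning would achieve. For weak sparse Ising models, we show that it recovers almost none.

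We prove three results for randomly relabeled zero-field Ising models of bounded degree.

- For sufficiently weak couplings, every selective architecture of size $m$ gains $O(\log m\log\log m)$ over mean-field in expectation. Depth is unrestricted, and different product nodes may split the variables differently.
- For weak models with linearly many couplings bounded away from zero, we construct a selective architecture of size $kn$ that gains $\Omega(\log k\log\log k)$, for large $k\le\exp(n^{1-\varepsilon})$. This is optimal when $k\ge n^\varepsilon$. The architecture of [1], with its products listed lexicographically, gains $O(\log k)$.
- For any bounded couplings, every architecture gains $O(\sqrt{n\log m})$, whether selective or not. Examples with gain $\Omega(\sqrt n)$ show that the first result needs both selectivity and weak couplings.

## 2 Preliminaries

Logarithms are natural, $n$ is sufficiently large, and $\lesssim$ hides an absolute constant. We write $u$ for the uniform distribution on $\{-1,1\}^n$.

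### 2.1 Variational Inference

Fix a graph on $[n]$ with maximum degree $\Delta\ge1$ and couplings $|J_{ij}|\le\gamma$. A *relabeling* $\omega=(\pi,\sigma)$ consists of a uniform permutation and independent uniform signs. It defines the unnormalized log-density and the ELBO

$$U_\omega(x)=\sum_{ij}J_{ij}\sigma_i\sigma_jx_{\pi(i)}x_{\pi(j)}=:\sum_{ij}J^\omega_{ij}x_ix_j,\qquad \mathcal L_\omega(q)=\mathbb E_qU_\omega+H(q),$$

where the sums run over edges. The *gain* of a variational family is the amount by which its best ELBO exceeds the best ELBO of a product distribution, or zero if it does not exceed it.

If $\gamma\Delta\le1$, the best product distribution is $u$. Indeed, a product $q$ with mean $\mu$ satisfies $\mathbb E_qU_\omega\le\|\mu\|^2/2\le \mathrm{KL}(q\|u)$. Any $q$ then improves on mean-field by $\mathbb E_qU_\omega-\mathrm{KL}(q\|u)$.

Call the model *$\kappa$-nondegenerate* if at least $\kappa n$ edges have $|J_{ij}|\ge\kappa$. A greedy choice among these edges gives an induced matching $M^*$ of size at least $\kappa n/(2\Delta^2)$. Give each pair of $M^*$ its two-spin Ising law and leave all other variables uniform. For $\gamma\Delta\le1$, this structured mean-field distribution gains at least $|M^*|\log\cosh\kappa=\Omega(n)$. It is a selective-SPN of size $O(n)$.

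### 2.2 Probabilistic Circuits

An *architecture* is a rooted acyclic graph of sum nodes, product nodes and literal leaves. The scope $S_v$ is the set of variables below node $v$, and the root has scope $[n]$. Children of a sum have equal scopes, and children of a product have disjoint scopes. The size $m\ge n$ counts edges.

Assigning a probability vector to each sum node gives a distribution. These distributions form the variational family. A Bernoulli leaf is a sum of two literals.

**Definition 1.** An architecture is **selective** if, for all weights and all inputs, no sum node has two nonzero children.

The architecture of [1] is selective in this sense, which keeps its entropy formula valid throughout training.

A *parse tree* starts at the root and keeps one child of each sum it reaches and every child of each product. It spells out an assignment, and its probability is the product of its weights. In a selective architecture, distinct parse trees spell out distinct assignments.

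### 2.3 Standard Inequalities

We use three facts. The first is the change-of-measure inequality

$$\mathbb E_QF\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F.\tag{1}$$

The last expectation may be restricted to any event of $Q$-probability one.

Second, Pinsker's inequality and the chain rule give, for distributions on the cube,

$$\sum_i\mathbb E_\nu\big(\mathbb E_\nu[x_i\mid x_{<i}]-\mathbb E_{\nu'}[x_i\mid x_{<i}]\big)^2\le2\,\mathrm{KL}(\nu\|\nu').\tag{2}$$

If $\nu'$ is a product, this also bounds $\|\mathbb E_\nu x-\mathbb E_{\nu'}x\|^2$.

Third, if $f\le e^h$ is a density relative to the uniform distribution and $0\le\lambda\le1$, Bonami's hypercontractive inequality [3] gives

$$\sum_S\lambda^{|S|}\hat f(S)^2\le\|f\|_{1+\lambda}^2\le e^{2\lambda h}.\tag{3}$$

## 3 Oblivious Circuits as the Variational Distribution

**Theorem 1.** There is an absolute constant $c_0\in(0,1/2]$ such that, for every zero-field model with $\gamma\Delta\le c_0$, every selective architecture of size $m$ chosen independently of $\omega$ has expected gain $O(\log m\log\log m)$.

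We cut each parse tree into smaller and smaller pieces over about $\log_2n$ rounds, and examine each interaction when its endpoints are separated. A direct estimate allows a gain of $O(\log m)$ per round. The main work is to show that all but $O(\log\log m)$ rounds together contribute only $O(\log m)$.

### 3.1 Splitting a Circuit into Pieces

Make all products binary and put $b=\log(3m)$, so that there are at most $e^b-1$ nodes. A *piece* $\tau=(v,w)$ consists of a node $v$ and an optional descendant $w$. Its variables are $S_\tau=S_v\setminus S_w$, where $S_w=\emptyset$ if $w$ is absent. Its *partial trees* are the parse trees from $v$ that contain $w$, with everything below $w$ removed. Let $A_\tau$ be the set of assignments they spell out, and let $u_\tau$ be uniform on $A_\tau$. There are at most $e^{2b}$ pieces.

The following lemma is a form of the depth reduction of Valiant, Skyum, Berkowitz and Rackoff [4].

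**Lemma 1.** Let $T=\lceil\log_2n\rceil$. There are successively finer functions $z_0,\dots,z_T$ of the parse tree, not depending on the weights, with these properties.

1. Each $z_t$ specifies at most $2^{t+3}$ pieces, whose variable sets partition $[n]$ and have size at most $\max(1,n2^{-t})$. It takes at most $\exp(b2^{t+2})$ values. Round $t$ splits fewer than $2^t$ pieces, each into at most five.
2. For any $q$ in the family, the partial trees of these pieces are independent given $z_t$. The variables of $\tau$ have a law $q_\tau$ that depends only on $\tau$ and the weights. The later splits of $\tau$ depend only on its partial tree.
3. If the architecture is selective, $z_t$ is a function of $x$ on the circuit's support, and $\{x:z_t(x)=z\}=\prod_{\tau\in z}A_\tau$.

*Proof.* Consider a partial tree with $N\ge2$ variables.

If $w$ is absent, the tree has a unique product node $a$ with more than $N/2$ variables whose children $a_1,a_2$ each have at most $N/2$. Split it into $(v,a)$, $(a_1)$ and $(a_2)$.

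If $w$ is present, the path from $v$ to $w$ has a unique node $a$ with $|S_a\setminus S_w|>N/2\ge|S_{a_1}\setminus S_w|$, where $a_1$ is its child on the path. This node is a product. Split into $(v,a)$, $(a_1,w)$ and $(a_2)$, and apply the first rule to $(a_2)$ if it has more than $N/2$ variables.

Thus a split names at most two nodes and leaves at most five pieces, each with at most $N/2$ variables. Discard pieces without variables. Start from the root, and in round $t$ split every piece with more than $\max(1,n2^{-t})$ variables. Let $z_t$ record the nodes named so far. This gives property 1.

Each named node is the unique one satisfying a condition on scopes. Hence arbitrary partial trees for the pieces of $z$ glue into a parse tree with the same record $z$, and their weights multiply. This gives properties 2 and 3. ∎

### 3.2 Bounding the ELBO

We handle one matching at a time. Let $M$ be the image under $\pi$ of a fixed oriented matching of the graph with at most $n/10$ edges. Under the reference law $P$, the relabeling $\omega$ is uniform and $x\sim u$ is independent of it.

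**Lemma 2.** Fix a selective architecture. Let $Q$ be any law of $(\omega,x)$ under which each conditional law $q=q_\omega$ of $x$ lies in the family. With $D=1+\mathrm{KL}(Q\|P)$,

$$\mathbb E_Q\sum_{(i,j)\in M}J^\omega_{ij}x_ix_j\lesssim\gamma\,(D+b\log b).$$

*Proof of Theorem 1.* Let $\theta$ be the probability that the gain is positive, and assume $\theta>0$. Under $Q$, draw $\omega$ conditioned on this event, and draw $x$ from an optimal $q_\omega$. Then

$$D=1+\log(1/\theta)+\mathbb E_Q\mathrm{KL}(q_\omega\|u).$$

The graph is a union of at most $12\Delta$ edge-disjoint matchings with at most $n/10$ edges each. For small $c_0$, Lemma 2 therefore gives $\mathbb E_QU_\omega\le D+b\log b$. The expected gain is at most $\theta\,(b\log b+1+\log(1/\theta))\le b\log b+2$. ∎

We now prepare the proof of Lemma 2. All expectations under $P$ are restricted to the circuit's support.

**Independent pointers.** Let each $i\in[n]$ independently have no pointer with probability $1/2$, and otherwise point to a uniform $j\in[n]$. Let $\Gamma$ be the set of arcs with $j\ne i$. The number of indices in the second half of $[n]$ that are hit from the first half concentrates around $(1-e^{-1/4})n/2>0.11n$. So with probability at least $1/2$, $\Gamma$ contains $|M|$ disjoint arcs.

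On that event, a uniformly chosen list of $|M|$ disjoint arcs has the law of $M$, by symmetry. We may therefore extend $P$ and $Q$ to include the pointers, drawing them under $Q$ from their conditional law given $M$. Then $M\subseteq\Gamma$ under $Q$, while under $P$ the pointers are independent of each other and of $x$. The divergence grows by at most $\log2$, so it remains at most $D$.

For functions $g_{ij}(x)\in[0,1]$ that depend only on $x$, independence and (1) give

$$\mathbb E_Q\sum_{(i,j)\in\Gamma}g_{ij}\le D+\frac1n\mathbb E_Q\sum_{i\ne j}g_{ij}.\tag{4}$$

The orientation of $M$ was arbitrary, so every bound on a sum over $M$ also holds with $i$ and $j$ exchanged.

**Light pieces.** Put $h_\tau=\log(2^{|S_\tau|}/|A_\tau|)$ and let $\beta_\tau$ be the mean of $u_\tau$. By (2), $\|\beta_\tau\|^2\le2h_\tau$. Call $\tau$ *light* if $h_\tau\le7b$.

Under $u$, a given family of pieces occurs in $z_t$ with probability at most $\prod_\tau e^{-h_\tau}$. Hence $F=\sum_{\tau\in z_t}h_\tau\mathbf 1[h_\tau>4b]$ satisfies $\mathbb E_Pe^{F/2}\le(1+e^{-2b})^{e^{2b}}\le e$. By (1),

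$$\mathbb E_Q\sum_{\tau\in z_t}h_\tau\mathbf 1[h_\tau>4b]\lesssim D.\tag{5}$$

**Middle rounds.** Set $t_0=\lceil7\log_2b\rceil$, $t_1=T-t_0$ and $\rho=2^{-t_0}\le b^{-7}$. Rounds $t_0<t\le t_1$ are *middle* rounds. The others, at most $2t_0$ in number, are *outer* rounds.

Let $t_{ij}$ be the round that separates $i$ from $j$, and let $\mu_{ij}=\mathbb E_q[x_i\mid z_{t_{ij}}]$. If $t_{ij}$ is a middle round and the piece $\tau$ containing $i$ after that round is light, put $y_{ij}=\beta_\tau(i)$. Otherwise put $y_{ij}=0$.

Unlike $\mu_{ij}$, the function $y_{ij}$ does not depend on the weights. In each round at most four pieces split off from that of $j$, so

$$\sum_iy_{ij}^2\le56\,bT\lesssim b^2\quad\text{for every }j.\tag{6}$$

The next lemma says that training cannot cheaply move $\mu_{ij}$ away from $y_{ij}$.

**Lemma 3.** $\displaystyle\mathbb E_Q\sum_{(i,j)\in M}(\mu_{ij}-y_{ij})^2\lesssim D+b\log b.$

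If middle rounds exist, call the pieces of $z_{t_0}$ *regions*, and let $\tau_j$ be the piece of $z_{t_1}$ containing $j$. For $i,j$ in a common region $R$, both $y_{ij}$ and $\tau_j$ are functions of the variables of $R$. For a law $\nu$ on $A_R$, define

$$N_{ij}(\nu)=\mathbb E_\nu\big(\mathbb E_\nu[y_{ij}\mid\tau_j]\big)^2.$$

For $i,j$ in different regions, $y_{ij}=0$ and we put $N_{ij}=0$. This quantity measures how much of $y_{ij}$ can be read from the small piece that generates $x_j$.

**Lemma 4.** If middle rounds exist, then $\displaystyle\mathbb E_Q\sum_{(i,j)\in M}N_{ij}(q_R)\lesssim D+b.$

Lemmas 3 and 4 are proved in Appendices A and B.

*Proof of Lemma 2.* Given $z_{t_{ij}}$, the variables $x_i$ and $x_j$ are independent under $q$. Thus

$$\mathbb E_q[x_ix_j]=\mathbb E_q[(\mu_{ij}-y_{ij})(\mu_{ji}-y_{ji})]+\mathbb E_q[y_{ij}x_j+y_{ji}x_i-y_{ij}y_{ji}].\tag{7}$$

Lemma 3 bounds the contribution of the first term. The second term vanishes if there are no middle rounds, so assume there are some. Then $b^2\le n$ and $2^{t_1}\le2\rho n$.

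Put $\alpha_j=\mathbb E_u[x_j\mid z_{t_1},x_{<j}]$ and $\delta_j=\mathbb E_q[x_j-\alpha_j\mid z_{t_1}]$. By Lemma 1, for fixed weights $\delta_j$ depends only on $\tau_j$. Apply (2) to $q(\cdot\mid z_{t_1})$, once against $u(\cdot\mid z_{t_1})$ and once against $u$. The average divergences are at most $D$ and $D+b2^{t_1+2}$, respectively. Hence

$$\mathbb E_Q\sum_j\delta_j^2\le2D,\qquad\mathbb E_Q\sum_j\alpha_j^2\lesssim D+b\rho n.\tag{8}$$

The second term of (7) equals $\mathbb E_q[y_{ij}\delta_j+y_{ji}\delta_i+\xi_{ij}]$, where

$$\xi_{ij}=y_{ij}\alpha_j+y_{ji}\alpha_i-y_{ij}y_{ji}.$$

Within a region, $2|\mathbb E_{q_R}[y_{ij}\delta_j]|\le N_{ij}(q_R)+\mathbb E_{q_R}\delta_j^2$. By Lemma 4 and (8), the terms containing $\delta$ contribute $O(\gamma(D+b))$.

The function $\xi_{ij}\in[-3,3]$ depends only on $x$. Each of the fewer than $2^{t_1+1}$ splits up to round $t_1$ adds $O(b^2)$ to $\sum y_{ij}^2y_{ji}^2$. Together with (6) and (8), this gives

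$$\frac1n\mathbb E_Q\sum_{i\ne j}\xi_{ij}^2\lesssim\frac{b^2}n(D+b\rho n)+b^2\rho\lesssim D.$$

By (4), $\mathbb E_Q\sum_M\xi_{ij}^2\lesssim D$. Under the original law $P$, given $\pi$ and $x$, the couplings on $M$ have independent uniform signs. Therefore

$$\mathbb E_P\exp\sum_M\big(J^\omega_{ij}\xi_{ij}/\gamma-\xi_{ij}^2/2\big)\le1.$$

Applying (1) gives $\mathbb E_Q\sum_MJ^\omega_{ij}\xi_{ij}\lesssim\gamma D$. ∎

## 4 Optimal Construction of Selective-SPNs

We first evaluate the existing construction.

**Proposition 1.** For $\gamma\Delta\le1/2$ and $k\ge4$, the architecture in Algorithm 1 of [1], with Cartesian products listed lexicographically, has expected gain $O(\log k)$.

*Proof.* Write $k=4^a$. The claim is trivial for $n\le2a$. Otherwise the first sum layer acts on blocks of more than $a$ and at most $2a$ variables. Each sum node below the root fixes the first $a$ variables of its block, which we call the head.

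Every weight depends either on one bottom block or on the heads of two sibling blocks. So $q$ is Markov with respect to a fixed tree whose vertices are $O(n/a)$ disjoint intervals of at most $a$ variables.

Only $O(an)$ pairs lie in equal or adjacent intervals. In expectation $O(\Delta a)$ edges land on such pairs, and each contributes at most $\gamma$.

Any other pair $i,j$ is independent given some interval containing neither index. Hence $|\mathbb E_qx_ix_j|\le(s_i+s_j)/2$, where

$$s_i=\mathbb E_q(\mathbb E_q[x_i\mid x_{<i}])^2+\mathbb E_q(\mathbb E_q[x_i\mid x_{>i}])^2.$$

By (2), $\sum_is_i\le4\,\mathrm{KL}(q\|u)$. These edges contribute at most $2\gamma\Delta\,\mathrm{KL}(q\|u)\le\mathrm{KL}(q\|u)$, which the loss of entropy cancels. ∎

To do better, we let a variable use a neighbor that it cannot see. Suppose that $r$ variables each need the value of a different *hub* variable, and that each sees the other $r-1$ hubs. Forcing the product of the hubs to be $1$ costs $\log2$ nats and lets all $r$ variables infer their missing values. For large $r$ this is profitable even with weak couplings.

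The difficulty is to decide who sees what before knowing who needs what. The placement rule of coded caching [5] solves this problem. Algorithm 1 applies it at $L$ levels of a tree at once, while keeping the number of visible hubs bounded independently of $L$.

> **Algorithm 1: A selective-SPN with shared hubs**
>
> **Input:** integers $n,s,r,L$. Let $K=2^d$ be the least power of two with $K\ge L$.
>
> 1. Take a complete binary tree of depth $L+d$. Place $s$ variables, the *hubs*, at each vertex of depth less than $L$. Spread the remaining variables, the *clients*, evenly over the leaves.
> 2. Label each hub at $v$ by an $(r-1)$-subset of the $K$ descendants of $v$ at distance $d$. Use all labels as evenly as possible.
> 3. Declare this hub *visible* at a proper descendant $w$ of $v$ if $w$ lies on a root-to-leaf path through a member of its label.
> 4. For each vertex $w$ and each assignment of the hubs visible at $w$, create a circuit node.
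>    - At a leaf, it is a product of fresh Bernoulli leaves for the clients.
>    - Otherwise, it is a sum over the assignments of the hubs placed at $w$. Each term multiplies the corresponding literals with the two consistent nodes of the children of $w$.
>
> **Return:** the node of the root.

**Theorem 2.** Fix $\Delta$ and $\kappa,\varepsilon\in(0,1)$. For all sufficiently large $k\le\exp(n^{1-\varepsilon})$, Algorithm 1 with suitable parameters gives a selective architecture of size at most $kn$. Its expected gain is $\Omega(\log k\log\log k)$ on every $\kappa$-nondegenerate model with $\gamma\Delta\le1$. The constants depend only on $\Delta,\kappa,\varepsilon$.

Appendix C gives the proof. Taking $k=m/n$ and combining with Theorem 1 determines the optimum.

**Corollary 1.** For $\kappa$-nondegenerate models with $\gamma\Delta\le c_0$, and for $n^{1+\varepsilon}\le m\le\exp(n^{1-\varepsilon})$, the best expected gain of a target-oblivious selective architecture of size at most $m$ is

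$$\Theta_{\Delta,\kappa,\varepsilon}(\log m\,\log\log m).$$

## 5 Strong Couplings and Non-Selective Circuits

If either hypothesis of Theorem 1 is dropped, a circuit can choose among structures during training. A non-selective sum node can make the choice through its weights. With strong couplings, a selective circuit can read the choice from spins that have two equally good mean-field states.

**Theorem 3.**

1. For all $\gamma$ and $\Delta$, every target-oblivious architecture of size $m$, selective or not, has expected gain $O\big((1+\gamma\Delta)\sqrt{n\log m}\big)$.
2. Let the graph be a perfect matching with all couplings equal to $\gamma$. Some architecture of size $O(n^2)$ has expected gain $\Omega_\gamma(\sqrt n)$ for every fixed $\gamma>0$. Some selective architecture of size $O(n^2)$ achieves this for every fixed $\gamma>1$.

In particular, for fixed $\gamma$ and $\Delta$, an expected gain of $\Omega(n)$ requires size $e^{\Omega(n)}$.

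*Proof of part 1.* Replacing a distribution by the product of its marginals does not decrease its entropy. It changes the energy by at most $2\gamma$ per edge with dependent endpoints. This proves the claim when $b>n/4$.

Otherwise choose $t$ with $2^t$ within a factor of two of $\sqrt{n/b}$. We have $\mathcal L_\omega(q)\le\mathbb E\,\mathcal L_\omega(q(\cdot\mid z_t))+H(z_t)$. By Lemma 1, the gain is at most

$$b2^{t+2}+2\gamma\max_zX_z,$$

where $X_z$ counts the edges inside pieces of $z$.

For fixed $z$, the number $X'_z$ of pointer arcs inside pieces satisfies $\mathbb Ee^{X'_z}\le\exp(n2^{-t})$. Conditioning on the event that the pointers contain the required matching at most doubles this expectation. Summing over $z$ and using Jensen's inequality for each of the at most $12\Delta$ matchings gives $\mathbb E\max_zX_z\lesssim\Delta(n2^{-t}+b2^t)$. ∎

*Proof of part 2.* Form $\lfloor\sqrt n\rfloor$ blocks of $\lfloor\sqrt n\rfloor$ variables. The root multiplies one circuit per block with Bernoulli leaves for the leftover variables. In each block, reserve $\lceil\log_2n\rceil$ runs of $2\lceil\log^2n\rceil+1$ variables.

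For each string of $\lceil\log_2n\rceil$ bits, build an *option*: a full probability table on one unreserved pair, times Bernoulli leaves for the other unreserved variables. Let every unreserved pair of the block occur in some option.

The first architecture sums over the options and gives the reserved variables Bernoulli leaves. The second reads the reserved variables with a decision diagram, takes the majority of each run, and enters the option so named. The diagram has size $O(n\log^4n)$. Both architectures therefore have size $O(n^2)$, and the second is selective.

Call a block *good* if it contains an unreserved matched pair and none of its reserved variables is matched to a reserved variable of any block. The number $X$ of unreserved matched pairs in a block has $\mathbb EX\to1/2$ and $\mathbb E\binom X2\to1/8$. The second condition fails with probability $O(\log^6n/\sqrt n)$. So a block is good with probability at least $1/3$.

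Start from an optimal mean-field distribution. Replacing one matched pair by its exact law gains a constant $g(\gamma)>0$. The first architecture can do this in every good block.

For $\gamma>1$, each pair has two opposite mean-field optima with nonzero means. Choose between them so that the runs of each good block lean toward the name of an option for a matched pair. By Hoeffding's inequality, that name is read with probability $1-o(1)$. Use the exact pair law in that option and mean-field in all the others. This gains $(1-o(1))g(\gamma)$ per good block. ∎

## 6 Related Work

The closest work is that of Shih and Ermon [1]. They replace the structure search of Lowd and Domingos [2] by a fixed construction, following the approach of random SPNs [6], and evaluate it experimentally. Our results do not conflict with those experiments, whose Ising grids have strong couplings and admit a numbering that reflects their geometry.

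Jaakkola and Jordan [7] showed that a mixture of $K$ products gains at most $\log K$ over mean-field. Part 1 of Theorem 3 combines their argument with depth reduction. That argument pays for the entropy of every split and does not use selectivity, so it cannot give Theorem 1. Jain, Koehler and Mossel [8] construct Ising models with a linear ELBO gap for any family that is closed under products and conditioning and omits some Ising model. A linear gap still leaves room for a linear gain, which our bounds exclude.

Lower bounds for circuits commonly rest on balanced product decompositions [9, 10]. Leland and Choi [11] prove an exponential cost of selectivity at small total variation error. Le [12] determines the optimal KL error of polynomial-size circuits for a family of noisy grid models. Zhao et al. [13] study the restriction to a fixed variable tree, and Zhu, Ren and Liu [14] prove lower bounds for sums of fixed-order and fixed-tree models. These results concern representing a target or coming close to it. We know of no earlier result that determines the gain of a target-oblivious architecture over mean-field.

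The labels in Algorithm 1 are those of Maddah-Ali and Niesen [5]. Serving a group with one parity also appears in the protocols of Pudlák, Rödl and Sgall [15]. Our additions are to impose the parity on a variational distribution and to use it at many levels within one size budget. Reading an address from the input, as in Theorem 3, is a standard device for branching programs [16].

## 7 Conclusion

We asked how far variational inference with a fixed selective-SPN can go. For randomly relabeled, weak, nondegenerate zero-field Ising models of bounded degree, the best gain at size $n^c$, for fixed $c>1$, is $\Theta(\log n\log\log n)$. Looking at the graph raises this to $\Omega(n)$ at linear size. On these models, substantial improvement must come from information about the target, even if that information is only a good numbering of the variables.

Our bounds do not match for $m=n^{1+o(1)}$, and we have not treated external fields or optimized $c_0$. The constructions show that good weights exist, without showing that gradient descent finds them.

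## Broader Impact

This work is theoretical. It may help practitioners decide when effort is better spent on choosing a circuit's structure than on enlarging it.

## A Proof of Lemma 3

We run the same argument twice, with $\mathcal T$ equal to the set of outer rounds and then to the set of middle rounds.

**Revealing the variables.** For $t\in\mathcal T$, let $I_t$ be the set of $i$ that have an arc $(i,j)\in\Gamma$ with $t_{ij}=t$. For other $t$, let $I_t=\emptyset$. Reveal $z_1$, then $I_1$ and $x_{I_1}$, then $z_2$, and so on. Let $\mathcal F_t$ be the information available just after $z_t$ is revealed.

Under $P$, given $\mathcal F_t$, the unrevealed variables are uniform on the set of consistent assignments. Their density factors over the pieces as $g=\prod_\tau g_\tau$.

Independently of these variables, $I_t$ contains each unrevealed index independently, with probability at most $p_t=2^{1-t}$. Indeed, given $x$, the pointers are independent, and the laws of $I_1,\dots,I_t$ depend on $x$ only through $z_t$. An index stays unrevealed with probability at least $1/2$. It points into its own piece of $z_{t-1}$ with probability at most $p_t/2$.

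In round $t$, choose a vector $c$ determined by $z_t$, with $1-c_i^2\ge\eta>0$ for all $i$. Let $\nu_c$ be the product distribution with mean $c$, and put

$$L_t=\frac{u(x_{I_t}\mid\mathcal F_t)}{\nu_c(x_{I_t})}.$$

Then

$$
\begin{aligned}
\frac12\sum_t\mathbb E_Q\sum_{i\in I_t}\big(\mathbb E_q[x_i\mid z_t]-c_i\big)^2
&\le\sum_t\mathbb E_Q\mathrm{KL}\big(q(x_{I_t}\mid\mathcal F_t)\,\|\,\nu_c\big)\\
&\le D+\sum_t\mathbb E_Q\log L_t\\
&\le2D+\sum_{t\in\mathcal T}\mathbb E_Q\log\mathbb E_P[L_t\mid\mathcal F_t].
\end{aligned}\tag{9}
$$

The first two steps are carried out for fixed $\omega$ and $\Gamma$, so that $z_t$ determines $I_t$. They use (2), Jensen's inequality and the chain rule. The last step applies (1) to the logarithm of $\prod_tL_t/\mathbb E_P[L_t\mid\mathcal F_t]$, a product with $P$-mean at most one.

Parseval's identity in $L^2(\nu_c)$, followed by averaging over $I_t$, gives

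$$\mathbb E_P[L_t\mid\mathcal F_t]\le\prod_\tau\Phi_\tau(p_t/\eta),\qquad
\Phi_\tau(\lambda)=\sum_S\lambda^{|S|}\Big(\mathbb E_{g_\tau}\prod_{i\in S}(x_i-c_i)\Big)^2.\tag{10}$$

Here $S$ ranges over sets of unrevealed indices of $\tau$.

**Outer rounds.** Take $c=0$ and $\eta=1$. By (3), the product in (10) is at most $e^{2p_th'}$, where

$$h'=\log\max g=-\log u(z_t\mid x_I),\qquad I=I_1\cup\dots\cup I_{t-1}.$$

For fixed pointers, each value $z$ of $z_t$ determines $I$ and contributes at most $\sum_{x_I}u(x_I)=1$ to $\mathbb E_ue^{h'}$. So (1) gives $\mathbb E_Qh'\le D+b2^{t+2}$. The right side of (9) is therefore $O(D+bt_0)$, as required.

**Middle rounds.** Take $c=(1-1/b)\beta_\tau$ on light pieces and $c=0$ on the others, with $\eta=1/b$. On each piece, $\|c\|^2\le14b$.

Let $h'_\tau=\log\max g_\tau$. Expand the product in the definition of $\Phi_\tau$, apply Cauchy–Schwarz to its $2^{|S|}$ terms, and use (3). For $\lambda\le1/2$ this gives

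$$\Phi_\tau(\lambda)\le\Big(\sum_S(2\lambda)^{|S|}\hat g_\tau(S)^2\Big)\prod_{i\in S_\tau}(1+2\lambda c_i^2)\le\exp(4\lambda h'_\tau+28\lambda b).\tag{11}$$

We improve this bound for most pieces. Fix $z_t$ and a piece $\tau$. Let $f$ be the density of $u_\tau$, and let $I$ be the set of its indices that are already revealed. Under $P$, each index belongs to $I$ independently with probability at most $\rho$, because it must point into its own region. Put

$$f_I=\mathbb E_u[f\mid x_I],\qquad f_{I,i}=\mathbb E_u[fx_i\mid x_I],$$

$$Z=b(f_I-1)^2+\sum_{i\in S_\tau\setminus I}\big(f_{I,i}-\beta_\tau(i)\big)^2.$$

Then $g_\tau=f/f_I$ and $h'_\tau=h_\tau-\log f_I$. Call $\tau$ *calm* if it is light and $Z\le1/b$.

For a light piece, (3) gives $\sum_Sb^{-|S|}\hat f(S)^2\le e^{14}$. Averaging over $I$ and over *uniform* $x_I$, we obtain

$$\mathbb EZ\le b\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)^2+\sum_{|S|\ge2}|S|\rho^{|S|-1}\hat f(S)^2\lesssim\rho b^2.$$

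Under $P$, the density of $x_I$ is $f_I\le1+\sqrt{Z/b}$, and this is at most $2bZ$ when $Z>1/b$. So a light piece fails to be calm with conditional probability $O(\rho b^3)=O(b^{-4})$.

*Calm pieces.* Here $|f_I-1|\le1/b$ and $h'_\tau\le8b$. The linear coefficient of $\Phi_\tau$ is

$$\sum_{i\in S_\tau\setminus I}(f_{I,i}/f_I-c_i)^2\lesssim Z+\|\beta_\tau\|^2/b^2\lesssim1/b.$$

All coefficients of $\Phi_\tau$ are nonnegative, and $\Phi_\tau(1/b)=O(1)$ by (11). Since $p_t\le\rho$,

$$\Phi_\tau(bp_t)\le1+O(p_t)+O(b^4p_t^2)=1+O(p_t).$$

There are at most $2^{t+3}$ pieces, so the calm ones contribute $O(1)$ per round to (9).

*Other pieces.* Let $\ell_\tau=\max(0,-\log f_I)$ and $V_\tau=(1+\ell_\tau)\mathbf 1[\tau\text{ is not calm}]$. Under $P$, given $z_t$, the $V_\tau$ are independent. Also $\mathbb Ee^{\ell_\tau}\le2$, because $\mathbb E[1/f_I]\le1$.

By Cauchy–Schwarz, $\mathbb Ee^{V_\tau/2}$ is $1+O(b^{-2})$ for light pieces and $O(1)$ for the rest. Inequalities (1) and (5) then give

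$$\mathbb E_Q\sum_\tau V_\tau\lesssim D+2^tb^{-2}.$$

Since $h'_\tau\le h_\tau+\ell_\tau$, inequalities (11) and (5) bound the contribution of these pieces to round $t$ by

$$O\big(b^2p_t(D+2^tb^{-2})\big)=O(b^2p_tD+1).$$

Over the middle rounds, $\sum_tp_t\le2\rho$, and there are $O(b)$ rounds. So the right side of (9) is $O(D+b)$.

Finally, $c_i=(1-1/b)y_{ij}$ for an arc separated in a middle round. Replacing $c_i$ by $y_{ij}$ costs a constant factor plus $O\big(b^{-2}\mathbb E_Q\sum_\Gamma y_{ij}^2\big)$, which is $O(D)$ by (4) and (6). Adding the outer and middle bounds proves the lemma. ∎

## B Proof of Lemma 4

We compare $N_{ij}(q_R)$ with $N_{ij}(u_R)$, and then bound the two parts separately.

**The comparison.** For distinct $i,j$ in a region $R$, put

$$g_{ij}=\tfrac12\big(y_{ij}^2+\mathbb E_{u_R}[y_{ij}^2\mid\tau_j]\big)\in[0,1].$$

By (6), $\sum_ig_{ij}\lesssim b^2$ pointwise.

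Fix a level set of $\tau_j$ with positive $q_R$-mass. On it, regard $A=\sqrt{q_R}$, $B=\sqrt{u_R}$ and $y=y_{ij}$ as vectors, multiplied entrywise. Let $\bar A=A/\|A\|$ and $\bar B=B/\|B\|$. Then

$$\langle\bar A,Ay\rangle=\langle\bar B,By\rangle+\langle\bar A,(A-B)y\rangle+\langle\bar A-\bar B,By\rangle,$$

and $\|\bar A-\bar B\|\le2\|A-B\|/\|B\|$. Squaring and summing over the level sets gives

$$N_{ij}(q_R)\le3N_{ij}(u_R)+24\sum_x\big(\sqrt{q_R(x)}-\sqrt{u_R(x)}\big)^2g_{ij}(x).\tag{12}$$

**The first term.** Suppose $h_R\le4b$. Let $y^\circ_{ij}$ be defined like $y_{ij}$, but without requiring the piece to be light.

For $i,j$ in $R$, the round $t_{ij}$ is a middle round exactly when $i\notin S_{\tau_j}$. In that case $x_i$ and $\tau_j$ are independent given $z_{t_{ij}}$. Hence

$$\mathbb E_{u_R}[y^\circ_{ij}\mid\tau_j]=\mathbf 1[i\notin S_{\tau_j}]\;\mathbb E_{u_R}[x_i\mid\tau_j].$$

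By (2), the mean squares of these quantities sum over $i$ to at most $2(h_R+H(\tau_j))\le12b$.

The functions $y_{ij}$ and $y^\circ_{ij}$ differ only if a piece with $h_\tau>7b$ occurs inside $R$. Under $u_R$, this has probability at most $e^{2b}e^{4b-7b}\le1/n$. Therefore $\sum_iN_{ij}(u_R)\le24b+2$ for every $j$ in $R$.

A region with $h_R>4b$ has at most $\rho n$ variables. By (6), it satisfies $\frac1n\sum_{i,j}N_{ij}(u_R)\lesssim\rho b^2\le1$. By (5), the expected number of such regions is $O(D)$.

Since $N_{ij}(u_R)\in[0,1]$ depends only on $z_{t_0}$, inequality (4) now gives

$$\mathbb E_Q\sum_MN_{ij}(u_R)\lesssim D+b.$$

**The second term.** Let $W_R$ be the sum of $g_{ij}$ over the arcs of $\Gamma$ inside $R$. The sum $\sum_x(\sqrt{q_R}-\sqrt{u_R})^2$ is at most $\mathrm{KL}(q_R\|u_R)$, and each of its terms is at most $q_R(x)+u_R(x)$. Thus

$$\sum_x(\sqrt{q_R}-\sqrt{u_R})^2W_R\le\mathrm{KL}(q_R\|u_R)+\mathbb E_{q_R}(W_R-1)_++\mathbb E_{u_R}(W_R-1)_+.\tag{13}$$

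By the chain rule, the divergences sum over the regions to at most $D$ on average.

Under $P$ with $x$ fixed, the $W_R$ are independent. Each is a sum $W=\sum_iG_i$ of independent $[0,1]$ variables with total mean $O(\rho b^2)$. Since $\sum_{i\ne i'}G_iG_{i'}\ge W(W-1)$,

$$e^{(W-1)_+}\le1+e^W\sum_{i\ne i'}G_iG_{i'}.$$

By independence, the right side has mean $1+O(\rho^2b^4)$. There are at most $8/\rho$ regions, so (1) gives

$$\mathbb E_Q\sum_R(W_R-1)_+\le D+O(\rho b^4)\lesssim D.$$

This bounds the second term on the right of (13). For the third, modify $Q$ by redrawing $x$ from $u(\cdot\mid z_{t_0})$. This does not increase the divergence from $P$, so the same bound applies. Summing (12) over $M$ completes the proof. ∎

## C Proof of Theorem 2

Choose a constant $r\ge2$ with $r\log\cosh\kappa\ge1+\log2$, and set

$$s=\Big\lfloor\frac{\log_2k}{6r}\Big\rfloor,\qquad L=\Big\lfloor\frac\varepsilon2\log_2s\Big\rfloor,\qquad B=\binom K{r-1}.$$

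For large $k$ we have $K\ge2r$ and $B\le s$. So each label is used between $s/(2B)$ and $2s/B$ times at each vertex with hubs.

Since $s\le n^{1-\varepsilon}$, there are at most $2^Ls\le n/2$ hubs and at most $n/4$ leaves. Hence each vertex at depth $\ell+d$ has at least $n2^{-\ell}/(4K)$ clients in its subtree.

**Validity and size.** A hub visible at a child is either visible at the parent or placed there, so the circuit is well defined. The children of each sum have equal scopes and contradictory literals. The children of each product have disjoint scopes. The architecture is therefore selective.

A vertex sees at most $2rs\max(2^{-a},1/K)$ hubs of its ancestor at distance $a$. At most $L\le K$ ancestors carry hubs, so it sees at most $4rs$ hubs in total. The size is $O(n2^{5rs})=O(nk^{5/6})$, which is at most $kn$ for large $k$.

**The weights.** Orient the induced matching $M^*$ of Section 2.1. Let $v$ be a vertex at depth $\ell<L$, let $V$ be an $r$-subset of its $K$ descendants at distance $d$, and let $w\in V$. Let $X(v,V,w)$ count the relabeled edges of $M^*$ that go from a hub of $v$ with label $V\setminus\{w\}$ to a client in the subtree of $w$. No edge is counted by two triples.

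For each $(v,V)$, form $\min_{w\in V}X(v,V,w)$ disjoint *groups*, each with one edge for every $w\in V$. Each client in a group sees all hubs of that group except its own partner.

Make the $r$ hubs of each group uniform subject to having product $1$. A client $j$ can then compute its partner $x_i$ from the hubs it sees. Give it conditional mean $\tanh(J^\omega_{ij}x_i)$. Make the groups independent, and make all remaining variables independent and uniform. This distribution belongs to the family.

Because $M^*$ is induced, every edge outside the groups has an endpoint among the remaining variables, so it contributes no energy. Each group improves the ELBO by

$$\sum_{ij\text{ in the group}}\log\cosh J^\omega_{ij}-\log2\ge1.$$

The gain is therefore at least the number of groups.

**Counting the groups.** Each $X=X(v,V,w)$ at depth $\ell$ has mean at least

$$\mu_\ell=\frac{\kappa}{16\Delta^2}\cdot\frac{s2^{-\ell}}{BK}=\Omega\big(\sqrt s/K^r\big),$$

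which tends to infinity with $k$.

For two disjoint edges, the probability that both are counted is at most $1+O(1/n)$ times the product of their individual probabilities. Thus $\operatorname{Var}X\le\mathbb EX+O((\mathbb EX)^2/n)$. By Chebyshev's inequality, all $r$ counts for $(v,V)$ are at least $\mu_\ell/2$ with probability at least $1/2$.

The expected number of groups at depth $\ell$ is consequently at least

$$2^\ell\binom Kr\frac{\mu_\ell}4=\Omega(s),$$

since $\binom Kr/(BK)\ge1/(2r)$. Summing over the $L$ depths gives an expected gain of $\Omega(sL)=\Omega(\log k\log\log k)$. ∎
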